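# Learning Cyclic Diffusion Networks from a Single Steady State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a network of interacting diffusions can be recovered from independent snapshots of its steady state, without time stamps or interventions. For linear networks with Brownian noise, this is impossible unless the graph is restricted. We show that it is possible on every directed graph when each node decays linearly and receives a bounded input from the others. Given either the decay rates or the noise levels, the steady state determines all interactions nonparametrically. For $p$ nodes of bounded in-degree and a finite dictionary of interactions, $\Theta(\varepsilon^{-2}\log p)$ samples are necessary and sufficient for accuracy $\varepsilon$, and a polynomial-time algorithm attains this rate. For additive sigmoidal networks, the joint law of two nodes reveals whether one acts directly on the other, even if all other nodes are hidden and all rates and noise levels are unknown.

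## 1 Introduction

Many systems with feedback can be measured only once. Sequencing a cell, for instance, destroys it, so a gene expression dataset consists of independent snapshots of a process whose trajectories are never seen. Two questions arise for a dynamical model of such data. The first is *identifiability*: does the law of a snapshot determine which variables act on which? The second is *sample complexity*: how many snapshots are needed when the number of variables is large?

We consider the case where the snapshots follow the stationary law of a diffusion, a framework developed for linear drifts in [1] and for nonlinear drifts in [2]. Feedback loops need no special treatment in this framework. However, the stationary density has no closed form, even up to a constant, and it does not determine the drift in general. Adding a rotation to a standard Ornstein–Uhlenbeck (OU) process, for example, leaves its steady state unchanged.

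Existing guarantees remove this ambiguity through restrictions on the graph [3, 4, 5], non-Gaussian noise with a linear drift [6], or interventions [7, 8]. To our knowledge, it has remained open whether a nonlinear drift on an unknown cyclic graph can be identified from one observational steady state.

**Contributions.** We answer this question for networks with linear decay and bounded interactions.

For fully observed networks (Section 3), we give an explicit formula for every interaction in terms of the steady state. It needs no acyclicity, faithfulness, genericity or weak coupling. We turn the formula into an algorithm whose sample complexity is logarithmic in the number of nodes. Its rate is optimal for finite dictionaries. For general Lipschitz interactions its cost is exponential in a power of $1/\varepsilon$, and we prove that such a cost is unavoidable.

For networks with hidden nodes (Section 4), we show that an additive sigmoidal edge is visible in the bivariate marginal of its endpoints. Hidden confounders, mediators and feedback loops can neither imitate nor conceal it.

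## 2 Steady States of Saturating Networks

**Saturating networks.** Consider the system

$$dY_i=\big(-\gamma_iY_i+f_i(Y)\big)\,dt+\sigma_i\,dW_i,\qquad i\in[p],\tag{1}$$

where $\gamma_i,\sigma_i>0$ and the $W_i$ are independent Brownian motions. Each $f_i$ is bounded, continuous, and does not depend on $y_i$. The parent set $\mathrm{pa}(i)$ consists of the coordinates on which $f_i$ depends. Examples include noisy versions of the recurrent network $\dot y=-y+A\tanh y$ with zero diagonal [9], and models in which each $f_i$ is a sigmoid neural network, as in [2].

The *steady state* is the time-zero law of a stationary solution indexed by $t\in\mathbb R$. Its existence and uniqueness are classical. Put $\nu_i^2=\sigma_i^2/(2\gamma_i)$ and $X_i=Y_i/\nu_i$. Then

$$dX_i=\gamma_i\big(g_i(X)-X_i\big)\,dt+\sqrt{2\gamma_i}\,dW_i,\tag{2}$$

where the *mechanism* $g_i$ is a rescaling of $f_i$. Variation of constants gives $X_i=Z_i+M_i$, with

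$$Z_i(t)=\sqrt{2\gamma_i}\int_{-\infty}^t e^{-\gamma_i(t-r)}dW_i(r),\qquad M_i(t)=\gamma_i\int_{-\infty}^t e^{-\gamma_i(t-r)}g_i(X(r))\,dr.\tag{3}$$

The $Z_i$ are independent stationary OU processes of unit variance, and $|M_i|\le\|g_i\|_\infty$. In particular,
$$\nu_i^2=\lim_{\lambda\to\infty}2\lambda^{-2}\log\mathbb E e^{\lambda Y_i}.$$
The steady state therefore determines $\nu_i$, so knowing $\gamma_i$ is equivalent to knowing $\sigma_i$. We work with (2) from now on. Our finite-sample results assume that the data are given in these units.

**Estimation from stationarity.** The generator of (2) is $\mathcal L=\sum_k\gamma_k\big(\partial_k^2+(g_k-x_k)\partial_k\big)$. By Itô's formula and the Gaussian tails in (3), $\mathbb E\,\mathcal L\varphi(X)=0$ whenever $\varphi$ and its first two derivatives grow at most exponentially.

A *probe* is a triple $(i,S,a)$ with $S\subseteq[p]\setminus\{i\}$ and $a\in\mathbb R^S$. For a given probe, write

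$$u=x_S-a,\qquad F(x)=x_i-\tfrac12|u|^2,\qquad \rho_j=\gamma_j/\gamma_i .$$

Let $\mathbb P_\lambda$ and $\mathbb E_\lambda$ refer to the steady state reweighted by $e^{\lambda F}$ and normalized. Taking $\varphi=e^{\lambda F}$ and dividing by $\lambda\gamma_i\,\mathbb E\varphi$ gives, for $\lambda>0$,

$$\mathbb E_\lambda\Big[g_i+\lambda-X_i+\sum_{j\in S}\rho_j\big(\lambda u_j^2-1+u_j(X_j-g_j)\big)\Big]=0.\tag{4}$$

For an integer $m$, let $\bar{\mathbb E}$ be the average of $\mathbb E_\lambda$ over the grid $\Lambda_m=\{m+k/m:1\le k\le m^2\}$. The integrand may depend on $\lambda$. For candidate mechanisms $h=(h_1,\dots,h_p)$, define the *residual*

$$r_{i,S,a}(h)=\bar{\mathbb E}\Big[h_i+\lambda-X_i+\sum_{j\in S}\rho_j\big(\lambda u_j^2-1+u_j(X_j-h_j)\big)\Big].$$

It measures how the candidate dynamics, started from the data, initially moves the test functions. By (4), $r_{i,S,a}(g)=0$. With $v=h-g$,

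$$r_{i,S,a}(h)-r_{i,S,a}(g)=\bar{\mathbb E}\Big[v_i-\sum_{j\in S}\rho_ju_jv_j\Big].\tag{5}$$

## 3 Non-asymptotic analysis of fully observed networks

### 3.1 Preliminaries and Assumptions

Write $\|f\|=\max\{\|f\|_\infty,\mathrm{Lip}(f)\}$. For each $P\subseteq[p]$ with $|P|\le d$, let $\mathcal G_P$ be a known class of functions of $x_P$. In this section, the ratios $\gamma_j/\gamma_i$ are known.

**Assumption 1.** For some $B,\kappa\ge1$ and all $i,j$, we have $\|g_i\|_\infty\le B$ and $\gamma_i/\gamma_j\le\kappa$.

**Assumption 2.** For all $i$, we have $|\mathrm{pa}(i)|\le d$, $g_i\in\mathcal G_{\mathrm{pa}(i)}$ and $\|g_i\|\le B$.

Every network (2) satisfies Assumption 1 for some $B$ and $\kappa$. Assumption 2 is needed only for rates. We consider two kinds of classes.

In the *Lipschitz case*, $\mathcal G_P$ contains all functions of $x_P$ with $\|f\|\le B$.

In the *dictionary case*, the $\mathcal G_P$ are linear spaces, and there are a finite set $\mathcal A\subset[-R,R]$ and a constant $K\ge1$ such that

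$$\|f-f'\|\le K\max_{a\in\mathcal A^{P\cup P'}}|f(a)-f'(a)|\qquad\text{for all }f\in\mathcal G_P,\ f'\in\mathcal G_{P'}.\tag{6}$$

This holds, with $\mathcal A$ and $K$ independent of $p$, whenever $\mathcal G_P$ is spanned by a fixed finite list of bounded Lipschitz functions applied to tuples from $P$. Indeed, after relabeling, all differences $f-f'$ lie in one finite-dimensional space of functions on $\mathbb R^{2d}$, on which finitely many point evaluations define a norm. For $g_i=b_i+\sum_jA_{ij}\tanh x_j$, one can take $\mathcal A=\{-1,1\}$ and $K=2$. In that case $\|\cdot\|$ is the $\ell_1$ norm of the coefficients.

### 3.2 Results

#### 3.2.1 Identifiability

Identity (5) isolates $v_i(a)$ if $u$ is small under the reweighted law. This is not automatic. Moving the parents of $i$ away from $a$ costs order $\lambda$ in the exponent, but it can also raise $X_i$ and gain order $\lambda$. The next lemma shows that the dynamics resolves this competition in favor of $a$. It does not require $g_i$ to be independent of $x_i$.

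**Lemma 3.1 (Localization).** *Suppose Assumption 1 holds. Let $|S|\le s$ and $a\in[-R,R]^S$, and set*
$$D=\kappa(s+1)(1+R+B)^2,\qquad G(\lambda)=\log\mathbb Ee^{\lambda F(X)}-\lambda^2/2.$$
*Then $-D\lambda\le G(\lambda)\le B\lambda$ for all $\lambda\ge\kappa$. Moreover, for all $m\ge D$,*
$$\bar{\mathbb E}|u|^2\le 8\kappa D/m .$$

Lemma 3.1 is proved in Appendix B.1. Its constants depend on neither $p$ nor the mixing time of the network.

**Theorem 3.2.** *For every network (2), every node $i$, and every $a\in\mathbb R^S$ with $S=[p]\setminus\{i\}$,*
$$g_i(a)=-\lim_{m\to\infty}r_{i,S,a}(0).$$
*Consequently, if two networks (1) have the same steady state and share, for each $i$, either $\gamma_i$ or $\sigma_i$, then they have the same rates, noise levels, interactions and directed graph.*

*Proof.* By (5), $-r_{i,S,a}(0)=\bar{\mathbb E}[g_i-\sum_j\rho_ju_jg_j]$. Lemma 3.1 gives $\bar{\mathbb E}|u|^2\to0$. The mechanisms are bounded, and $g_i$ is a continuous function of $x_S=a+u$, so the limit is $g_i(a)$.

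For the second claim, the two networks share every $\nu_i$, and hence every $\gamma_i$ and $\sigma_i$. The residual $r_{i,S,a}(0)$ depends only on these and on the steady state. ∎

Neither structural condition on $f_i$ can simply be dropped. With unit rates, the mechanisms $0$, $(x_2,-x_1)$ and $(x_2,-x_1)/(1+|x|^2)$ all have steady state $N(0,I_2)$. The second is unbounded, and in the third each component depends on its own coordinate.

**Remark (Self-regulation).** The theorem extends to mechanisms $g_i(x)+c_i(x_i)$, where $c_i$ is bounded, continuous and vanishes at $+\infty$. Lemma 3.1 gives $\mathbb P_\lambda(X_i\le z)\le e^{\lambda z+D\lambda-\lambda^2/2}\to0$ for every $z$, so the limit still equals $g_i(a)$. Two candidates $c_i,\tilde c_i$ then satisfy $\mathbb E[(c_i-\tilde c_i)(X_i)\varphi'(X_i)]=0$ for all $\varphi'\in C_c^\infty$. They coincide because $X_i$ has full support, by Lemma A.1.

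#### 3.2.2 Rates of convergence

Split the $n$ snapshots into an odd number $J$ of equal blocks. In each block, replace $\mathbb E_\lambda$ by the empirical average with weights proportional to $e^{\lambda F}$. Let $\hat r_{i,S,a}(h)$ be the median of the resulting block residuals.

> **Algorithm 1.** Start from $h=0$ and $\hat P_i=\emptyset$. Repeat the following for $T$ rounds, updating all nodes simultaneously.
>
> 1. For each $S\subseteq[p]\setminus\{i\}$ with $S\supseteq\hat P_i$ and $|S\setminus\hat P_i|\le2d$, and each $a\in\mathcal A^S$, compute
> $$y(S,a)=h_i(a)-\hat r_{i,S,a}(h).$$
> 2. Among all $P\not\ni i$ with $|P|\le d$ and all $f\in\mathcal G_P$, minimize the largest value of $|f(a)-y(S,a)|$ over the pairs from step 1 with $S\supseteq P$.
> 3. Replace $(\hat P_i,h_i)$ by the minimizer $(P,f)$.

For each $P$, step 2 is a linear program. In the Lipschitz case its variables are the values of $f$ on $\mathcal A^P$, which are then extended to a $B$-Lipschitz function and clipped to $[-B,B]$.

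Take $s=3d$ in the definition of $D$, and put
$$e(h)=\max_i\|h_i-g_i\|,\qquad \chi_m=3\big(1+\kappa\sqrt{3d}\big)\sqrt{\kappa D/m}.$$

**Lemma 3.3 (One round).** *Suppose Assumptions 1 and 2 hold. Let $\mathcal A\subset[-R,R]$, $m\ge D$ and $\eta,\delta\in(0,1)$. For a universal constant $C$ and a suitable $J$, suppose that $n\ge e^{Cm^2}\eta^{-2}\log(p|\mathcal A|/\delta)$. Then, with probability at least $1-\delta$, in every round and at every node,*
$$\max_{a\in\mathcal A^{P\cup\mathrm{pa}(i)}}|f(a)-g_i(a)|\le2\eta+2\chi_m\,e(h).$$

Lemma 3.3 is proved in Appendix B.3. The first term is sampling noise. The second is a bias caused by the finite value of $m$, and it is proportional to the current error. Under (6), the bias can therefore be removed by iteration, with $m$ held fixed as $\varepsilon\to0$.

**Theorem 3.4.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. With suitable parameters, Algorithm 1 has the following guarantees with probability at least $1-\delta$.*

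*(a) In the dictionary case, it returns $h$ with $\max_i\|h_i-g_i\|\le\varepsilon$ from*
$$n=\exp\big(\mathrm{poly}(B,d,\kappa,K,R)\big)\,\frac{\log(p|\mathcal A|/\delta)}{\varepsilon^2}$$
*snapshots. For fixed model constants, it uses $O(p^{2d+1}n\log(2/\varepsilon))$ arithmetic operations and function evaluations.*

*(b) In the Lipschitz case, for any $R\ge1$, it returns $h$ with $|h_i-g_i|\le\varepsilon$ on $[-R,R]^p$ for all $i$, from $n=\exp(C\varepsilon^{-4})\log(p/\delta)$ snapshots. Here $C=C(B,d,\kappa,R)$.*

*Proof.* (a) Take the least $m\ge D$ with $\chi_m\le1/(4K)$, and take $\eta=\varepsilon/(8K)$. By Lemma 3.3 and (6), successive errors satisfy $e_{t+1}\le e_t/2+\varepsilon/4$. Since $e_0\le B$, we have $e_T\le\varepsilon$ for $T=\lceil\log_2(2B/\varepsilon)\rceil$.

Each round evaluates $O(p^{2d+1})$ probes. For a given $P$, only the largest and smallest value of $y$ above each point of $\mathcal A^P$ matter, so each linear program has constant size.

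(b) Choose $\mathcal A$ so that every point of $[-R,R]$ is within $\varepsilon/(4B\sqrt d)$ of it. Take $T=1$, $\eta=\varepsilon/8$, and the least $m\ge D$ with $\chi_m\le\varepsilon/(8B)$, so that $m=O(\varepsilon^{-2})$. Lemma 3.3 bounds the error on the grid by $\varepsilon/2$. Rounding a point to the grid changes each of $h_i$ and $g_i$ by at most $\varepsilon/4$. ∎

Both parts recover the directed graph if each parent, varied alone, can change its child's mechanism by more than $4\varepsilon$ inside $[-R,R]^p$. It suffices to keep the coordinates that change $h_i$ there by more than $2\varepsilon$.

#### 3.2.3 Lower bounds

**Theorem 3.5.** *Let all rates equal one, let $B=d=1$, and let $\varepsilon\le1/3$. For a universal $c>0$, any estimator that succeeds with probability at least $2/3$ needs:*

*(a) $n\ge c\,\varepsilon^{-2}\log p$ snapshots to achieve $\max_i\|h_i-g_i\|\le\varepsilon$ over tanh networks with $p\ge10$;*

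*(b) $n\ge c\exp(c\,\varepsilon^{-2})$ snapshots to achieve error less than $\varepsilon/2$ on $[-1,1]^2$ in the Lipschitz case with $p=2$.*

Theorem 3.5 is proved in Appendix B.4. Part (a) shows that Theorem 3.4(a) is optimal in $p$ and $\varepsilon$. Part (b) rules out polynomial rates for Lipschitz mechanisms, but leaves a gap between $\varepsilon^{-2}$ and $\varepsilon^{-4}$ in the exponent.

## 4 Non-asymptotic analysis of networks with hidden nodes

### 4.1 Direct edges from bivariate marginals

Section 3 localizes all parents of a node at once, so it requires them to be observed. For additive sigmoidal mechanisms, one parent can be probed at a time. Reweighting toward large $X_i$ drives the other parents into saturation, whether or not they are observed.

**Assumption 3 (at node $i$).** We have $|\mathrm{pa}(i)|\le d$ and
$$g_i(x)=g_i^*-\sum_{k\in\mathrm{pa}(i)}V_{ik}(x_k)$$
for a constant $g_i^*$. Each $V_{ik}:\mathbb R\to[0,B]$ is continuously differentiable, satisfies $|V_{ik}'|\le BV_{ik}$, and is at most $Be^{-|x|/B}$ on at least one of the two half-lines.

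Any finite sum of tanh or logistic links, with arbitrary signs, slopes and thresholds, has this form for large enough $B$. For the link $A_{ik}\tanh x$, take $V_{ik}(x)=|A_{ik}|-A_{ik}\tanh x$.

Set $V_{ij}=0$ when $j$ is not a parent of $i$. The derivative bound forces a nonzero link to be positive everywhere. Hence $j\in\mathrm{pa}(i)$ if and only if $V_{ij}(0)>0$.

**Theorem 4.1.** *Suppose Assumption 1 holds, and Assumption 3 holds at node $i$. There is $C=C(B,d,\kappa,R)$ such that, for all $j\ne i$, $|a|\le R$ and $m\ge C$, the probe $(i,\{j\},a)$ satisfies*
$$\Big|\,\bar{\mathbb E}\big[\lambda(X_j-a)^2\big]-1-\frac{\gamma_i}{\gamma_j}V_{ij}(a)\Big|\le\frac{C\log^4m}{\sqrt m}.$$

The statistic depends only on the law of $(X_i,X_j)$ and involves no rates. Since the scales $\nu_i,\nu_j$ are identifiable, the law of $(Y_i,Y_j)$ alone determines whether the edge $j\to i$ is present. It also determines the link up to a positive factor. The other nodes may be hidden and may have arbitrary bounded mechanisms.

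**Corollary 4.2.** *Suppose Assumption 1 holds, and that $q$ nodes are observed, each satisfying Assumption 3. Suppose $V_{ij}(0)\ge\alpha$ for every edge between them, where $\alpha\in(0,1)$. Then these edges are recovered exactly, with probability at least $1-\delta$, from*
$$n=\exp\big(C\alpha^{-4}\log^{16}(2/\alpha)\big)\log(q/\delta)$$
*snapshots, in time $q^2n\cdot\mathrm{poly}(1/\alpha)$. The constants depend only on $B,d,\kappa$.*

*Proof.* Take $a=0$ and $m=O(\alpha^{-2}\log^8(2/\alpha))$, so that the bias in Theorem 4.1 is at most $\alpha/(8\kappa)$. By Lemma B.1, the median over blocks estimates each $\bar{\mathbb E}[\lambda X_j^2]$ within $\alpha/(8\kappa)$. Report an edge when the estimate exceeds $1+\alpha/(2\kappa)$. ∎

When all nodes are observed, Algorithm 1 can then be run with $S=P=\mathrm{pa}(i)$. For fixed $\alpha$, this attains the rate of Theorem 3.4(a) in time nearly quadratic in $p$.

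### 4.2 Proof of Theorem 4.1

Rescale time so that $\gamma_i=1$, and abbreviate $V_k=V_{ik}$. Let $P=\mathrm{pa}(i)\setminus\{j\}$ and $U=P\cup\{j\}$. All constants depend only on $B,d,\kappa,R$, and $\lambda$ exceeds a large such constant.

**Step 1: Writing the reweighted law on path space.** Put $t_0=\log\lambda$. For $k\in P$, define
$$\Phi_k=\exp\Big(-\lambda\int_{-t_0}^0e^tV_k(X_k(t))\,dt\Big).$$
Define $\Phi_j$ in the same way, with the extra factor $e^{-\lambda(X_j(0)-a)^2/2}$. Let $\Phi=\prod_{k\in U}\Phi_k\in(0,1]$. By (3),
$$e^{\lambda F(X(0))}=e^{\lambda Z_i(0)+\lambda g_i^*}\,\Phi\,e^{-\zeta},$$
where $\zeta\in[0,dB]$ is the contribution of times before $-t_0$.

Let $\mathbb P'$ have density $e^{\lambda Z_i(0)-\lambda^2/2}$ with respect to $\mathbb P$. This density involves only $W_i$, so $(W_k)_{k\in U}$ remain independent Brownian motions under $\mathbb P'$. For any event $A$ determined by $X(0)$,

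$$G(\lambda)=\lambda g_i^*+\log\mathbb E'[\Phi e^{-\zeta}],\qquad \mathbb P_\lambda(A)\le e^{dB}\,\frac{\mathbb E'[\Phi\mathbf 1_A]}{\mathbb E'[\Phi]}.\tag{7}$$

**Step 2: Decoupling the parents.** For a $[0,1]$-valued functional $\Psi$ of the path of $X_U$ on $[-t_0,0]$, write $\ell'(\Psi)=-\log\mathbb E'\Psi$. Let $\ell(\Psi)$ be the same quantity with $X_U$ replaced by independent stationary OU processes. Lemma A.1 gives

$$\big|\sqrt{\ell'(\Psi)}-\sqrt{\ell(\Psi)}\big|\le C\sqrt{\log\lambda}.\tag{8}$$

**Step 3: Estimating the decoupled weights.** For each $k\in U$, choose $z_k$ with $|z_k|\le C\log\lambda$ such that $V_k\le1/\lambda$ on $[z_k-1,z_k+1]$. For $k\in P$, a path that stays in this interval has $\Phi_k\ge e^{-1}$. Lemma A.2(a) therefore gives

$$\ell(\Phi_k)\le C\log^3\lambda.\tag{9}$$

For coordinate $j$, require the path to stay in its interval until time $-\lambda^{-1/2}$, and to end within $\lambda^{-1/2}$ of $a$. Then $\Phi_j\ge e^{-2-B\sqrt\lambda}$. By Lemma A.2(a) and (c),

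$$\ell(\Phi_j)\le C\sqrt\lambda\log^2\lambda.\tag{10}$$

Now let $\omega=\lambda^{-1/2}\log^4\lambda$ and $\tau=(\lambda\omega)^{-1/2}$. For $k\in P$, let $A_k=\{V_k(X_k(0))>\omega\}$. On $A_k$ there are two possibilities.

- The path leaves $[X_k(0)-1,X_k(0)+1]$ during $[-\tau,0]$. By Lemma A.2(b), this has probability at most $Ce^{-c/\tau}$.
- It stays there. Then $V_k\ge e^{-B}\omega$ throughout $[-\tau,0]$, because $|V_k'|\le BV_k$. Hence $\Phi_k\le e^{-c\lambda\tau\omega}=e^{-c/\tau}$.

Thus $\ell(\Phi_k\mathbf 1_{A_k})\ge c\lambda^{1/4}\log^2\lambda$. By independence and (9),

$$\ell(\Phi)\le\ell(\Phi_j)+C\log^3\lambda,\qquad \ell(\Phi\mathbf 1_{A_k})\ge\ell(\Phi_j)+c\lambda^{1/4}\log^2\lambda.\tag{11}$$

By (10), both right-hand sides are $O(\sqrt\lambda\log^2\lambda)$. Transferring these two bounds to $\ell'$ through (8) therefore costs $O(\lambda^{1/4}\log^{3/2}\lambda)$. Subtracting them gives
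$$\ell'(\Phi\mathbf 1_{A_k})-\ell'(\Phi)\ge c\lambda^{1/4}\log^2\lambda-C\lambda^{1/4}\log^{3/2}\lambda\ge\log\lambda .$$
By (7), $\mathbb P_\lambda(A_k)\le e^{dB}/\lambda$. We also have $\ell'(\Phi)\le C\sqrt\lambda\log^2\lambda$. Consequently,

$$\mathbb E_\lambda V_k(X_k)\le C\lambda^{-1/2}\log^4\lambda\quad(k\in P),\qquad |G(\lambda)-\lambda g_i^*|\le C\sqrt\lambda\log^2\lambda.\tag{12}$$

**Step 4: Applying stationarity.** Let $\overline{G'}$ be the average of $G'$ over $\Lambda_m$. The second bound in (12), combined with (14) in Appendix B.1, gives
$$\overline{G'}=g_i^*+O(m^{-1/2}\log^2m).$$
Averaging identity (13) of the same appendix gives
$$\overline{G'}=\bar{\mathbb E}g_i+\rho_j\big(\bar{\mathbb E}[\lambda u^2]-1\big)+\rho_j\bar{\mathbb E}\big[u(u+a-g_j)\big]-\tfrac12\bar{\mathbb E}u^2 .$$
The last two terms are $O(m^{-1/2})$ by Lemma 3.1. Since $V_j$ is $B^2$-Lipschitz, that lemma and (12) also give
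$$\bar{\mathbb E}g_i=g_i^*-V_j(a)+O(m^{-1/2}\log^4m).$$
The constant $g_i^*$ cancels, and dividing by $\rho_j$ proves the theorem. ∎

## 5 Related Work

The closest works are those of Lorch et al. [2], who fit nonlinear stationary diffusions with a kernel measure of non-stationarity, and of Schwank and Drton [5], who recover nonparametric drifts from steady-state data. To our knowledge, the guarantee in [5] takes the graph to be known and acyclic. We remove both conditions, at the price of the form (1).

For linear drifts, Dettling et al. [3] characterize identifiability on a known graph, and Améndola et al. [4] study when different graphs give the same model. Support recovery by the lasso needs an irrepresentability condition [10]. Further results cover non-Gaussian noise [6], interventions [7], and latent variables on a given graph [11].

That nonlinearity can reveal causal direction is familiar from additive noise models [12], including bivariate cyclic ones [13]. Gnecco et al. [14] use extremes to find ancestral relations in heavy-tailed linear acyclic models. These works concern static structural equations.

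Several of our tools are classical. Estimation from $\mathbb E\mathcal L\varphi=0$ goes back to Hansen and Scheinkman [15], and Dettmer and Berg [16] fit steady states by propagating the data under a candidate dynamics. Lemma 3.1 is an exponential-weight estimate in the style of Agmon [17]. Absorbing a bias proportional to the current error into a contraction, as in Theorem 3.4(a), is the device used to analyze contrastive divergence in [18, 19]. Medians over blocks appear in [20].

## 6 Discussion

One observational steady state identifies a saturating network on any directed graph, and for additive sigmoidal networks its bivariate marginals identify the direct edges. The rates are optimal in dimension and accuracy for finite dictionaries.

The estimators rely on rare fluctuations. Their constants are very large, and the guarantees require (1) to hold in the tails, so we do not claim that they are practical. It remains open to close the gap in the Lipschitz exponent, to handle state-dependent noise, and to determine the best rate in the presence of hidden nodes.

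## References

[1] G. Varando, N. R. Hansen. Graphical continuous Lyapunov models. UAI, 2020.

[2] L. Lorch, A. Krause, B. Schölkopf. Causal modeling with stationary diffusions. AISTATS, 2024.

[3] P. Dettling, R. Homs, C. Améndola, M. Drton, N. R. Hansen. Identifiability in continuous Lyapunov models. SIAM J. Matrix Anal. Appl., 2023.

[4] C. Améndola, T. Boege, B. Hollering, P. Misra. Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985.

[5] R. Schwank, M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.

[6] C. O. Recke, N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

[7] S. Salehkaleybar. One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955.

[8] A. Zweig, Z. Lin, E. Azizi, D. Knowles. Towards identifiability of interventional stochastic differential equations. Preprint, 2025.

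[9] H. Sompolinsky, A. Crisanti, H. J. Sommers. Chaos in random neural networks. Phys. Rev. Lett., 1988.

[10] P. Dettling, M. Drton, M. Kolar. On the lasso for graphical continuous Lyapunov models. CLeaR, 2024.

[11] A. L. Garcez Vicente, S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

[12] P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. NeurIPS, 2008.

[13] J. Mooij, D. Janzing, T. Heskes, B. Schölkopf. On causal discovery with cyclic additive noise models. NeurIPS, 2011.

[14] N. Gnecco, N. Meinshausen, J. Peters, S. Engelke. Causal discovery in heavy-tailed models. Ann. Statist., 2021.

[15] L. P. Hansen, J. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. Econometrica, 1995.

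[16] S. L. Dettmer, J. Berg. Inferring the parameters of a Markov process from snapshots of the steady state. arXiv:1707.04114.

[17] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.

[18] B. Jiang, T.-Y. Wu, Y. Jin, W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. Ann. Statist., 2018.

[19] P. Glaser, K. H. Huang, A. Gretton. Near-optimality of contrastive divergence algorithms. NeurIPS, 2024.

[20] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

## Supplementary Material

Appendix A contains a change of measure and three OU estimates. Appendix B contains the remaining proofs for Section 3.

## A Auxiliary Tools

All rates in this appendix lie in $[1/\kappa,\kappa]$.

**Lemma A.1.** *Let $U\subseteq[p]$ and $t_0\ge0$. Let $\mathbb P$ be a measure under which (3) holds for $k\in U$, with $(W_k)_{k\in U}$ independent Brownian motions in the underlying filtration. Put*
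$$\Xi=2\kappa(t_0+1)\sum_{k\in U}\|g_k\|_\infty^2 .$$
*On $[-t_0,0]$, the law of $X_U$ is equivalent to that of $Z_U$, and its KL divergence from that law is at most $\Xi/2$. Moreover, for every path functional $\Psi\in[0,1]$ of positive mean,*
$$\Big|\sqrt{-\log\mathbb E\Psi(X_U)}-\sqrt{-\log\mathbb E\Psi(Z_U)}\Big|\le\sqrt{\Xi/2}.$$

*Proof.* Let $\psi$ rise linearly from $0$ to $1$ on $[-t_0-1,-t_0]$ and equal $1$ afterwards. The process $\tilde X_k=Z_k+\psi M_k$ equals $Z_k$ at time $-t_0-1$, and equals $X_k$ on $[-t_0,0]$. It solves
$$d\tilde X_k=-\gamma_k\tilde X_k\,dt+\sqrt{2\gamma_k}\,(dW_k+\xi_k\,dt),\qquad \xi_k=\frac{\psi\gamma_kg_k+\psi'M_k}{\sqrt{2\gamma_k}} .$$
Since $\xi_k^2\le2\kappa\|g_k\|_\infty^2$, we have $\int_{-t_0-1}^0|\xi|^2dt\le\Xi$.

By Girsanov's theorem, $\tilde X_U$ consists of independent stationary OU processes under the measure
$$d\mathbb Q=\exp\Big(-\int\xi\cdot dW-\tfrac12\int|\xi|^2dt\Big)\,d\mathbb P .$$
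This gives equivalence and the KL bound.

For $\beta>1$, both $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^\beta$ and $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^\beta$ are at most $e^{\beta(\beta-1)\Xi/2}$. Let $x$ and $y$ be the two negative logarithms in the statement, in either order. Hölder's inequality and $\Psi\le1$ give
$$x\ge(1-1/\beta)y-(\beta-1)\Xi/2 .$$
If $y>\Xi/2$, the choice $\beta=\sqrt{2y/\Xi}$ yields $\sqrt x\ge\sqrt y-\sqrt{\Xi/2}$. Otherwise this inequality is trivial. ∎

**Lemma A.2.** *Let $O$ be a stationary OU process of unit variance and rate $\gamma$. With constants depending only on $\kappa$, the following hold for $z\in\mathbb R$, $t\ge0$ and $\tau\in(0,1]$.*

*(a) The process stays in $[z-1,z+1]$ for a time $t$ with probability at least $e^{-C(1+z^2)(1+t)}$.*

*(b) $\mathbb P\big(\sup_{0\le r\le\tau}|O(-r)-O(0)|>1\big)\le Ce^{-c/\tau}$.*

*(c) The transition density from $x$ to $y$ over time $\tau$ is at least $c\,e^{-C(x^2+y^2)/\tau}$.*

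*Proof.* (a) From any point of $[-\frac12,\frac12]$, the process stays in $[-1,1]$ for unit time and ends in $[-\frac12,\frac12]$ with probability at least $c$. Iterating proves the case $z=0$. The constant path $z$ has squared Cameron–Martin norm $z^2(1+\gamma t/2)$. By the Cameron–Martin formula and Jensen's inequality, shifting a symmetric set by this path multiplies its probability by at least $e^{-z^2(1+\gamma t/2)/2}$.

(b) By reversibility, $O(-r)=e^{-\gamma r}\big(O(0)+W(e^{2\gamma r}-1)\big)$ for a standard Brownian motion $W$. The supremum is thus at most $\kappa\tau|O(0)|+\sup_{r\le C\tau}|W(r)|$. Gaussian tail bounds and the reflection principle give the claim.

(c) The transition law is Gaussian, with mean $e^{-\gamma\tau}x$ and variance in $[c\tau,1]$. ∎

## B Proofs for Fully Observed Networks

### B.1 Proof of Lemma 3.1

Since $F\le X_i\le Z_i+B$, we have $G(\lambda)\le B\lambda$.

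Next, $G'(\lambda)=\mathbb E_\lambda[X_i-\lambda-|u|^2/2]$. Substituting (4) gives

$$G'(\lambda)=\mathbb E_\lambda\Big[g_i+\sum_{j\in S}\rho_j\big(\lambda u_j^2-1+u_j(X_j-g_j)\big)-\tfrac12|u|^2\Big].\tag{13}$$

We have $u_j(X_j-g_j)=u_j^2+u_j(a_j-g_j)\ge-(R+B)^2/4$. Hence, for $\lambda\ge\kappa$,
$$G'(\lambda)\ge\Big(\frac\lambda\kappa-\frac12\Big)\mathbb E_\lambda|u|^2-B-\kappa s\Big(1+\frac{(R+B)^2}4\Big)\ge\frac{\lambda}{2\kappa}\mathbb E_\lambda|u|^2-D .$$

By (3), $\mathbb EX_i\ge-B$ and $\mathbb Eu_j^2\le(1+R+B)^2$. Jensen's inequality then gives $G(\kappa)\ge\kappa\,\mathbb EF-\kappa^2/2\ge-\kappa D$. Since $G'\ge-D$ on $[\kappa,\infty)$, it follows that $G(\lambda)\ge-D\lambda$ there.

The function $G(\lambda)+\lambda^2/2$ is convex, so $G(\lambda+t)-G(\lambda)\ge tG'(\lambda)-t^2/2$. Take $t=\pm1/m$ and sum over $\Lambda_m$. The average $\overline{G'}$ of $G'$ over $\Lambda_m$ then satisfies

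$$\frac{G(2m)-G(m)}m-\frac1{2m}\le\overline{G'}\le\frac{G(2m+\frac1m)-G(m+\frac1m)}m+\frac1{2m}.\tag{14}$$

The right-hand side is at most $3B+2D+\frac12\le3D$, because $D\ge4B\ge4$. Averaging the lower bound on $G'$ over $\Lambda_m$ gives $\frac m{2\kappa}\bar{\mathbb E}|u|^2\le4D$. ∎

### B.2 Concentration of the probes

Fix a probe as in Lemma 3.1, and let $m\ge D$. Call a block *good* if its empirical versions of $r_{i,S,a}(g)$, $\bar{\mathbb E}|u|^2$ and $\bar{\mathbb E}[\lambda|u|^2]$ are all within $\min\{\eta,1/m\}$ of their population values.

**Lemma B.1.** *For a universal $C$, take $J\ge8\log(L/\delta)$ blocks of size at least $e^{Cm^2}\eta^{-2}$. With probability at least $1-\delta$, each of $L$ given probes has a strict majority of good blocks.*

*Proof.* Fix $\lambda\in\Lambda_m$ and put $w=e^{\lambda F}/\mathbb Ee^{\lambda F}$. By Lemma 3.1,
$$\mathbb Ew^4=\exp\big(6\lambda^2+G(4\lambda)-4G(\lambda)\big)\le e^{40m^2}.$$

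Let $H$ be one of the three integrands. Since $B,R,s,\kappa\le m$, the decomposition (3) bounds $\mathbb EH^4$ by a universal polynomial in $m$. By Cauchy–Schwarz, $|\mathbb E_\lambda H|$ and $\mathbb E[w^2(H-\mathbb E_\lambda H)^2]$ are both $e^{O(m^2)}$.

The error of the block estimate of $\mathbb E_\lambda H$ is the block mean of the centered variable $w(H-\mathbb E_\lambda H)$, divided by the block mean of $w$. For large enough $C$, Chebyshev's inequality makes the numerator at most $\frac12\min\{\eta,1/m\}$ in absolute value and the denominator at least $\frac12$, except with probability $1/(12m^2)$.

A union bound over $\lambda$ and $H$ shows that a block is good with probability at least $3/4$. By Hoeffding's inequality, a probe lacks a good majority with probability at most $e^{-J/8}$. A union bound over the probes finishes the proof. ∎

### B.3 Proof of Lemma 3.3

Apply Lemma B.1 to all probes with $|S|\le3d$ and $a\in\mathcal A^S$. There are at most $p(1+p|\mathcal A|)^{3d}$ of them, and the factor $d\le m$ is absorbed into $e^{Cm^2}$. The resulting event does not involve $h$, so the same data can be reused in every round.

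Let $S\supseteq\mathrm{pa}(i)\cup\hat P_i$, so that $v_i=h_i-g_i$ is a function of $x_S$. Let $\hat{\mathbb E}$ be the version of $\bar{\mathbb E}$ in a good block. Then $\hat{\mathbb E}|u|^2\le9\kappa D/m$. Identity (5) is algebraic, so it also holds in the block. The block's value of $y(S,a)$ therefore differs from $g_i(a)$ by at most
$$\eta+\hat{\mathbb E}|v_i(X)-v_i(a)|+\kappa\,e(h)\,\hat{\mathbb E}\sum_{j\in S}|u_j|\ \le\ \eta+\chi_m\,e(h)=:b .$$
Good blocks form a strict majority, so the median obeys the same bound.

The pair $(\mathrm{pa}(i),g_i)$ thus has objective at most $b$ in step 2, and so does the minimizer $(P,f)$. The set $S=P\cup\mathrm{pa}(i)\cup\hat P_i$ enters both objectives. The triangle inequality gives $|f(a)-g_i(a)|\le2b$ for all $a\in\mathcal A^S$. ∎

### B.4 Proof of Theorem 3.5

(a) For $k=2,\dots,p$, consider the network whose only nonzero mechanism is $g_k=3\varepsilon\tanh x_1$. An estimate with error at most $\varepsilon$ determines $k$. By Lemma A.1 with $t_0=0$, each steady state has KL divergence at most $9\varepsilon^2$ from $N(0,I_p)$. Fano's inequality then requires
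$$9n\varepsilon^2+\log2\ge\tfrac23\log(p-1).$$

(b) Let $g^0(x)=\varepsilon(x_2,-x_1)$, and let $g$ be its coordinatewise clipping to $[-1,1]$. Then $g$ satisfies Assumption 2. Let $\pi$ be its steady state.

The linear network with mechanisms $g^0$ has transition kernel
$$Q_t(x,\cdot)=N\big(e^{-t}\mathsf R_tx,\,(1-e^{-2t})I_2\big),$$
where $\mathsf R_t$ is a rotation. This kernel preserves $N(0,I_2)$. Comparing Gaussians with equal covariance gives $\mathrm{TV}(\pi Q_t,N(0,I_2))\le Ce^{-t}$ for $t\ge1$.

Start both networks from $\pi$. Girsanov's theorem, data processing and (3) give
$$\mathrm{KL}(\pi\,\|\,\pi Q_t)\le\frac t4\,\mathbb E_\pi|g-g^0|^2\le\frac{t\varepsilon^2}2\,\mathbb E\big(|Z_1|+1-1/\varepsilon\big)_+^2\le Ct\varepsilon^2e^{-1/(8\varepsilon^2)} .$$
With $t=\varepsilon^{-2}$, Pinsker's inequality yields $\mathrm{TV}(\pi,N(0,I_2))\le Ce^{-c/\varepsilon^2}$.

The empty network has steady state $N(0,I_2)$, and its first mechanism differs from $g_1$ by $\varepsilon$ at $x_2=1$. A successful estimator distinguishes the two networks, which requires $n\cdot\mathrm{TV}(\pi,N(0,I_2))\ge1/3$. ∎
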